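\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\md}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\TV}{\mathrm{TV}}

\title{On the Limit of $N$-Player Stackelberg Games with Hidden Delays and a Collective Sanction}
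\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we determine the large population limit of the leader's value in a class of closed-loop Stackelberg games whose followers have private information delays. Each follower controls the bounded drift of a Brownian motion, the ordinary costs are bounded and Lipschitz, and all trajectories are published at finitely many fixed dates. The leader commits to a policy and to one costly sanction that falls on all followers alike, and she selects an ex ante $\varepsilon$-Nash equilibrium. The costs need not be monotone or convex. We let $N\to\infty$ and then $\varepsilon\to0$.

When the sanction is only required to be integrable, which corresponds to square integrable controls, the limit is the value of a new mean field contracting problem. It can be strictly below the mean field Stackelberg value, which is recovered under a subexponential bound on any higher moment. The difference is governed by the delays. With one common delay, the limit is at least the mean field Stackelberg value with tolerance $\mathcal O(h^{1/3})$, where $h\le1$ is the delay plus the largest gap between dates. If the delay law has no atom at its upper endpoint, then, however short the delays are, the collective sanction reproduces every bounded individual contract written on a publication made at least $h$ before the horizon, at the price of the contract's upper bound. In an explicit example, the error of the mean field Stackelberg model vanishes with $h$ in the first case and stays bounded away from zero in the second.

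\medskip
\noindent\textbf{Keywords:} $N$-player Stackelberg games; Closed-loop equilibria; Hidden delay; Collective sanction; Principal--agent problem

\noindent\textbf{Mathematics Subject Classification (2020):} 91A65; 91A16; 91A15; 91B41
\end{abstract}

\section{Introduction}

Mean field games, due to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}, replace a game with many players by a problem for one representative player. The replacement rests on the idea that no single player affects what happens to the rest. This is delicate when players are observed, since a deviation might be detected and punished. For nondegenerate noise, Lacker \cite{Lacker} and Lacker and Le Flem \cite{LLF} proved that limit points of closed-loop equilibria are nevertheless mean field equilibria in a weak sense.

In a Stackelberg game, a leader commits first and the followers answer with a Nash equilibrium; see \cite{HHHP} for the closed-loop problem with one follower. Bensoussan, Chau and Yam \cite{BCY} introduced a mean field version in which each follower has a privately known delay. Bensoussan, Huang, Wang and Yam \cite{BHWY} extended it to general interactions and controlled diffusions. Assuming that the limiting problem is solvable, they showed that its solution is an approximate equilibrium of the $N$-player game, with a rate when the controls lie in $\mathcal L^q$, $q>4$, and they left the case $q=2$ open. Their leader's control does not depend on the followers, and her deviations are evaluated against the mean field response. Djete \cite{Djete} proved convergence of the leader's value for a principal whose contracts take values in compact sets. Bergault, Cardaliaguet and Rainer \cite{BCR} treated an informed leader facing open-loop followers in a monotone game.

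In this article, we ask for the limit of the leader's value when the followers have hidden delays and the leader can watch them. The model has three features: (i) all trajectories are published at finitely many dates, and every player may use them; (ii) a publication reaches follower $i$ only after her private delay $\Delta_i$; (iii) besides steering her own state, the leader can impose a sanction $\xi\ge0$, which costs $\xi$ to every follower and $\kappa\xi$ to herself. The sanction can be read as variance that the leader injects through a controlled diffusion, so that $\xi\in\mathcal L^{q/2}$ corresponds to controls in $\mathcal L^q$. Compared with \cite{BHWY}, our players observe one another instead of the limiting flow, and our followers have simpler dynamics: a bounded controlled drift and unit noise. The ordinary costs are bounded and Lipschitz. The leader selects the equilibrium, and its tolerance is measured before the delays are drawn.

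Our main result, Theorem~\ref{thm:main}, identifies the limit for every bounded delay law and every set of dates. For $q=2$ it is a contracting problem, in which the representative follower faces \emph{individual} fines subject to a constraint on their conditional means. For $q>2$, with $\|\xi\|_{q/2}\le e^{o(N)}$, it is the mean field Stackelberg problem. We then compare the two limits. If all followers have the same short delay and publications are frequent, the fines create almost no incentives (Theorem~\ref{thm:common}). If the delay law has no atom at its upper endpoint, they reproduce any bounded individual contract that leaves a short time before the horizon (Theorem~\ref{thm:hidden}). A leader with a single collective instrument then gains the tools of a principal who contracts with each agent separately, as in \cite{EMP}. Theorem~\ref{thm:example} shows that arbitrarily short hidden delays can thus move the value by an amount of order one.

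Several ingredients have antecedents in economics. The negligibility of individuals under bounded collective incentives goes back to Green \cite{Green}; see also \cite{FLP,ANS}. Our result for $q>2$ belongs to that line, and its proof uses a change of measure as in \cite{Lacker}. Sugaya and Wolitzky \cite{SW} show that collective incentives sustain cooperation in large repeated games only under severe parameter restrictions. Rare large penalties are due to Mirrlees \cite{Mirrlees}, and group penalties and budget breakers to Holmstr\"om \cite{Holmstrom}. Abreu, Milgrom and Pearce \cite{AMP} discovered that delayed information allows one punishment to be reused. To our knowledge, the limit at $q=2$ and the effect of hidden delays on it are new.

The lower bound on the value splits the sanction according to the date at which its public forecast becomes large. It then gives the representative follower a simulated copy of the whole $N$-player game, coupled to a finite common noise. The upper bound multiplies individual fines together during rare audits. For hidden delays we add a test of reaction time, through which the slowest followers balance the fines of all the others.

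Section~\ref{sec:form} formulates the problems, and Section~\ref{sec:est} gives the assumptions and preliminary estimates. Section~\ref{sec:conv} proves the limit theorem, Section~\ref{sec:delay} studies the role of the delays, and Section~\ref{sec:concl} concludes. The lemmas of Sections~\ref{sec:form} and \ref{sec:est} are proved in the appendices.

\section{Preliminaries and Problem Formulation}\label{sec:form}

Fix dates $0=s_0<s_1<\dots<s_n=T$, a law $\nu$ on $\R^d$, and a compact convex set $A\subset\R^d$ with at least two points. The delay law $\pi$ has compact support in $[0,\infty)$. We put
\[
b:=\max\operatorname{supp}\pi,\qquad h:=b+\max_k(s_{k+1}-s_k).
\]
Let $\mathcal C:=C([0,T];\R^d)$. We write $\bd$ for the bounded Lipschitz distance between probability measures, and $z(t)$ for the time-$t$ marginal of $z\in\mathcal P(\mathcal C)$. A uniform variable on $[0,1]$ will be split into countably many independent ones whenever needed.

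\subsection{Delayed channels and some properties}

A \emph{channel} describes what one follower can see. It consists of the following objects under a reference probability $\Q$: a Brownian motion $X$ in $\R^d$ with initial law $\nu$; a type $\theta=(\Delta,\zeta)$ with law $\pi\otimes\mathrm{Unif}[0,1]$; and signals $y_0,\dots,y_n$ in standard Borel spaces. We require that $\theta$ is independent of $(X,y)$, that $y_0$ is independent of $X$, and that the increments of $X$ after $s_k$ are independent of $(X_{[0,s_k]},y_0,\dots,y_k)$.

A \emph{strategy} is an $A$-valued Borel functional $\beta$ whose value at time $t$ depends only on $\theta$, $X_{[0,t]}$, $y_0$, and the signals $y_k$ with $s_k+\Delta\le t$. The variable $\zeta$ allows private mixing. Processes adapted to the completion of this information are identified with such versions. Since $X$ is a Brownian motion in the filtration that reveals $\theta$ at time $0$ and $y_k$ at time $s_k$, we can define
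\[
\PP^\beta:=\mathcal E\Big(\int_0^\cdot\beta\cdot\md X\Big)_T\,\Q ,
\]
where $\mathcal E$ is the stochastic exponential. Under $\PP^\beta$, the process $X-\int_0^\cdot\beta\,\md t$ is a Brownian motion. The next two lemmas are proved in Appendix~\ref{app:A}.

\begin{lemma}\label{lem:density}
Let $\alpha,\beta$ be strategies, and let $D$ be the density process of $\PP^\beta$ with respect to $\PP^\alpha$. The constants below depend only on $A$, $T$ and $p$.

(i) $\E^\alpha[\sup_tD_t^p]\le C_p$ for every $p\in\R$, and the same holds with $\Q$ in place of $\PP^\alpha$. In particular, $\E^\beta[Z]\le C(\E^\alpha[Z])^{1/2}$ if $0\le Z\le1$.

(ii) If $\alpha=\beta$ a.e.\ on $[0,T]$ on some event, then $D_T=1$ a.s.\ on that event.

(iii) $\|\PP^\alpha-\PP^\beta\|_{\TV}^2\le\E^\alpha\int_0^T|\alpha-\beta|^2\md t$.
\end{lemma}

Consider a channel whose signals are pairs $(y_k,o_k)$. We call $o$ \emph{ancillary} for $y$ if, for every $k\ge1$, the $\Q$-conditional law of $y_k$ given $(X,y_{<k},o_{<k})$ does not depend on $o_{<k}$. A follower can simulate ancillary signals by herself.

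\begin{lemma}\label{lem:anc}
Let $o$ be ancillary for $y$, and let $\zeta_0,\dots,\zeta_n$ be new independent uniform variables. There are Borel maps $G_k$ such that
\[
o'_0=G_0(y_0,\zeta_0),\qquad o'_k=G_k(y_{\le k},o'_{<k},X_{[0,s_k]},\zeta_k)
\]
give $(\theta,X,y,o')$ the $\Q$-law of $(\theta,X,y,o)$. The maps $G_0,\dots,G_k$ can be chosen from the law of $(X,y_{\le k},o_{\le k})$ alone. Substituting $o'$ for $o$ turns every strategy for $(y,o)$ into a strategy for $y$, with the same controlled joint law of $\Delta$, $X$, $y$ and the control process.
\end{lemma}

\subsection{Problem formulation}

The leader uses an action $u_k$ from a compact set $\mathcal U\subset\R^{p_0}$ on $(s_k,s_{k+1}]$. With $v_0$ the resulting step function, her state solves
\begin{equation}\label{eq:x0}
\md x_0(t)=g_0(x_0(t),v_0(t))\,\md t+\sigma_0(x_0(t),v_0(t))\,\md W_0(t),
\end{equation}
where $W_0$ is a Brownian motion and $x_0$ is a given continuous path on $[-b,0]$. An \emph{environment} is a triple $e=(x_0,u,z)$ with $u=(u_0,\dots,u_{n-1})$ and $z\in\mathcal P(\mathcal C)$. The \emph{ordinary costs} of the leader, and of a follower with path $x$, control $a$ and delay $\delta$, are
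\begin{align*}
F_0(e)&:=\int_0^Tf_0(x_0(t),z(t),v_0(t))\,\md t+h_0(x_0(T),z(T)),\\
F_1(x,a,\delta;e)&:=\int_0^Tf_1(x(t),z(t),a(t),x_0(t-\delta))\,\md t+h_1(x(T),z(T),x_0(T-\delta)).
\end{align*}
On a channel, if $e$ is a function of $(X,y)$, we set $J_e(\beta):=\E^\beta[F_1(X,\beta,\Delta;e)]$.

\subsubsection{$N$-player Stackelberg game}

Under a reference probability, let the following be independent: Brownian motions $X^1,\dots,X^N$ with initial law $\nu$, types $\theta_i=(\Delta_i,\zeta_i)$ as above, $W_0$, and uniform public lotteries $U_0,\dots,U_n$. The \emph{records} are $R_0:=U_0$ and
\[
R_k:=\big(U_0,\dots,U_k,\ (W_0,X^1,\dots,X^N)_{[0,s_k]}\big),\qquad 1\le k\le n .
\]
At time $t$, the strategy $\alpha^i$ of follower $i$ depends on $\theta_i$, $X^i_{[0,t]}$, $R_0$, and the records $R_k$ with $s_k+\Delta_i\le t$. A profile $\ba=(\alpha^1,\dots,\alpha^N)$ defines the law $\PP^{\ba}$ with density $\prod_i\mathcal E(\int\alpha^i\cdot\md X^i)_T$. The leader commits to Borel maps $u_k=u_k(R_k)$ and to a sanction $\xi=\xi(R_n)\ge0$. Let $\mu^N:=\frac1N\sum_i\delta_{X^i}$ and $e^N:=(x_0,u,\mu^N)$. For a fixed $\kappa>0$, the costs are
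\[
\mathcal J^{0,N}:=\E^{\ba}\big[F_0(e^N)+\kappa\xi\big],\qquad
\mathcal J^{i,N}:=\E^{\ba}\big[F_1(X^i,\alpha^i,\Delta_i;e^N)+\xi\big].
\]

\begin{problem}[$N$-player Stackelberg game]\label{pb:N}
Call $(u,\xi,\ba)$ an $\varepsilon$-equilibrium if $\E^{\ba}[\xi]<\infty$ and no follower $i$ can lower $\mathcal J^{i,N}$ by more than $\varepsilon$ by changing her strategy. Let $V_2^N(\varepsilon)$ be the infimum of $\mathcal J^{0,N}$ over all $\varepsilon$-equilibria. For $q>2$, fix numbers $\gamma_N\ge1$ with $\log\gamma_N=o(N)$, and let $V_q^N(\varepsilon)$ be the infimum over those with $\|\xi\|_{\mathcal L^{q/2}(\PP^{\ba})}\le\gamma_N$.
\end{problem}

\begin{remark}
Suppose that on $[T,T+1]$ the leader runs a scalar state $\md Y=v\,\md W$ from $0$, with $v=v(R_n)$ and a new Brownian motion $W$. She pays $\kappa v^2$, and each follower pays $Y(T+1)^2$. In expectation this is the sanction $\xi=v^2$, and $v\in\mathcal L^q$ exactly when $\xi\in\mathcal L^{q/2}$. This explains the index $q$.
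\end{remark}

When the other strategies are fixed, $(X^i,\theta_i,(R_k)_k)$ is a channel under the law $\Q^i$ with density $\prod_{j\ne i}\mathcal E(\int\alpha^j\cdot\md X^j)_T$. We call it the channel of follower $i$, and write $J^i$ for $J_{e^N}$ on it.

\subsubsection{Limiting mean field problems}

We first define incentives on an arbitrary channel.

\begin{definition}\label{def:IC}
A \emph{deviation} is a family of strategies $(\beta,\beta_0,\dots,\beta_{n-1})$ with $\beta_k=\beta$ before time $s_{k+1}+\Delta$. Let $m=(m_0,\dots,m_{n-1})$ be nonnegative functions of $(X,y)$, called \emph{fines}. The pair $(\alpha,m)$ is \emph{$\varepsilon$-compatible} for $e$ if the fines are $\PP^\alpha$-integrable and every deviation satisfies
\begin{equation}\label{eq:IC}
J_e(\alpha)+\sum_k\E^\alpha[m_k]\le J_e(\beta)+\sum_k\E^{\beta_k}[m_k]+\varepsilon .
\end{equation}
\end{definition}

Thus the follower must weigh $m_k$ against her ordinary cost until signal $k+1$ reaches her. From then on she may deal with the two separately.

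The \emph{limit channel} has signals $(B_k,L_k)$, all independent of one another and of $X$. The common signals are $B_0=U_0$ and $B_k=(U_k,\text{ the increments of }W_0\text{ on }[s_{k-1},s_k])$. The uniform variable $L_k$ is a lottery assigned publicly to this follower. The common and personal records are
\[
c_k:=(B_0,\dots,B_k),\qquad r_0:=(c_0,L_0),\qquad r_k:=(c_k,L_0,\dots,L_k,X_{[0,s_k]})\quad(k\ge1).
\]
The joint law of $\theta$ and the signals is the same under every $\PP^\beta$, because $X$ is a $\Q$-Brownian motion given all of them. For functions of these variables we simply write $\E$.

A \emph{plan} consists of a policy $u_k=u_k(c_k)$, a strategy $\alpha$ and fines $m_k=m_k(r_n)$ that satisfy the following condition.

\begin{condition}[Common price]\label{cond}
For each $k$ there is an integrable $\lambda_k=\lambda_k(c_k)$ such that $\E^\alpha[m_k\mid r_k]=\lambda_k$.
\end{condition}

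The environment of the plan is $e=(x_0,u,z)$, where $x_0$ solves \eqref{eq:x0} and $z:=\PP^\alpha(X\in\cdot\mid c_n)$. We speak of an \emph{$\varepsilon$-plan} if $(\alpha,m)$ is $\varepsilon$-compatible for $e$. The \emph{cost} of the plan is $\E[F_0(e)]+\kappa\sum_k\E[\lambda_k]$.

\begin{problem}[Mean field contracting problem]\label{pb:sharp}
Let $V^\sharp(\varepsilon)$ be the infimum of the cost over all $\varepsilon$-plans, and $V^\sharp:=\lim_{\varepsilon\downarrow0}V^\sharp(\varepsilon)$.
\end{problem}

\begin{problem}[Mean field Stackelberg game]\label{pb:MF}
Let $V(\varepsilon)$ be the infimum of the cost over the $\varepsilon$-plans with $m=0$, and $V:=\lim_{\varepsilon\downarrow0}V(\varepsilon)$.
\end{problem}

For $m=0$, inequality \eqref{eq:IC} says that $\alpha$ is an $\varepsilon$-best response to its own conditional law. So Problem~\ref{pb:MF} is the optimistic mean field Stackelberg problem with public randomization. Both value functions are nonincreasing in $\varepsilon$, and $V^\sharp(\varepsilon)\le V(\varepsilon)$.

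\section{Assumptions and Estimates for the Problems in Section~\ref{sec:form}}\label{sec:est}

The following assumption is in force in the rest of the article.

\begin{assumption}\label{ass}
The coefficients $g_0,\sigma_0$ are Lipschitz. The functions $f_0,h_0,f_1,h_1$ are bounded and Lipschitz, with the distance $\bd$ in the measure argument.
\end{assumption}

Then $F_0$ and $F_1$ are bounded, and they are Lipschitz in $e$ for
\[
\dist(e,e'):=1\wedge\big(\|x_0-x_0'\|_\infty+|u-u'|\big)+\bd(z,z').
\]
Unless stated otherwise, $C$ depends only on the data of the model, and never on $N$ or on the strategies. By Lemma~\ref{lem:density}(i)--(ii), if $\beta=\beta'$ outside an event $E$, then for every strategy $\alpha$,
\begin{equation}\label{eq:local}
|J_e(\beta)-J_e(\beta')|\le C\,\PP^\alpha(E)^{1/2},
\end{equation}
where $C$ depends only on $A$, $T$ and $\|F_1\|_\infty$. The next three lemmas are proved in Appendix~\ref{app:B}. Given a finite partition, $[x]$ denotes the cell containing $x$.

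\begin{lemma}\label{lem:cells}
For $\eta>0$, there are finite Borel partitions of $\mathcal U$ and of the spaces of increments of $W_0$ on $[s_{k-1},s_k]$, and a map $(\hat x_0,\hat u)$, with the following property. Let $w_k$ be the cell of the $k$-th increment. For every nonanticipating policy $u$,
\[
\E\big[1\wedge(\|x_0-\hat x_0\|_\infty+|u-\hat u|)\big]\le\eta,
\]
where $(\hat x_0,\hat u)$ is evaluated at $(w_1,\dots,w_n,[u_0],\dots,[u_{n-1}])$.
\end{lemma}

\begin{lemma}\label{lem:exist}
For every $\varepsilon>0$ there is an $\varepsilon$-plan with $m=0$. Hence $V$ and $V^\sharp$ are finite.
\end{lemma}

Fines are unbounded, so a change that is small under $\PP^\alpha$ can be large under a deviation. The next lemma shows that compatibility survives if no fine is reduced by more than a fixed factor.

\begin{lemma}\label{lem:stable}
Let $0<\varepsilon<\varepsilon'$ and $M,\rho\ge1$. There is $\eta>0$ such that the following holds on every channel. Suppose that $(\alpha,m)$ is $\varepsilon$-compatible for $e$, and that fines $m'$ satisfy
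\[
\sum_k\E^\alpha[m_k]\le\rho,\qquad m_k\le Mm_k',\qquad\sum_k\E^\alpha|m_k-m_k'|\le\eta .
\]
Then $(\alpha,m')$ is $\varepsilon'$-compatible for $e$.
\end{lemma}

\section{Convergence of the $N$-player game}\label{sec:conv}

\subsection{From equilibria to plans}

In this subsection, $\PP$ and $\E$ refer to $\PP^{\ba}$ when they are applied to objects of the $N$-player game. We first convert the sanction into fines with bounded conditional means.

\begin{lemma}\label{lem:split}
Let $(u,\xi,\ba)$ be an $\varepsilon$-equilibrium with $\E[\xi]\le\rho$, and let $K\ge1$. There are fines $\xi_k(R_n)$, $0\le k<n$, such that
\[
\sum_k\E[\xi_k]\le\E[\xi]+\frac nK,\qquad \ell_k:=\E[\xi_k\mid R_k]\in[1/K,2K],
\]
and $(\alpha^i,(\xi_k)_k)$ is $(\varepsilon+C\sqrt{\rho/K})$-compatible for $e^N$ on the channel of each follower $i$.
\end{lemma}

\begin{proof}
Let $Y_k:=\E[\xi\mid R_k]$. Let $\tau$ be the first $k\in\{-1,\dots,n-2\}$ with $Y_{k+1}>K$, and $\tau:=n-1$ if there is none. The event $\{\tau=k\}$ is determined by $R_{k+1}$, and Doob's inequality gives $\PP(\tau<n-1)\le\rho/K$. Put $\xi_k:=\xi\ind_{\{\tau=k\}}+1/K$. For $k\ge0$ we have $Y_k\le K$ on $\{\tau=k\}$, which gives the bounds on $\ell_k$.

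Given a deviation of follower $i$, let $\tilde\beta$ equal $\alpha^i$ on $\{\tau=-1\}$ and $\beta_k$ on $\{\tau=k\}$. This is a strategy: she knows $R_0$ at time $0$, and $\beta_k=\beta$ until she receives $R_{k+1}$. By Lemma~\ref{lem:density}(ii),
\[
\E^{\tilde\beta}[\xi]=\E[\xi\ind_{\{\tau=-1\}}]+\sum_{k\ge0}\E^{\beta_k}[\xi\ind_{\{\tau=k\}}].
\]
Moreover, $\tilde\beta=\beta$ on $[0,T)$ when $\tau=n-1$, so \eqref{eq:local} gives $|J^i(\tilde\beta)-J^i(\beta)|\le C\sqrt{\rho/K}$. We insert both facts in the equilibrium inequality for $\tilde\beta$ and cancel $\E[\xi\ind_{\{\tau=-1\}}]$.
\end{proof}

The next lemma embeds an arbitrary profile in the limit channel. It uses a finite summary of the records that contains its own forecasts, in the spirit of the adapted distributions of Hoover and Keisler \cite{HK}.

\begin{lemma}\label{lem:embed}
Let $K\ge1$ and $\eta\in(0,1)$. The following holds for all $N\ge N_0(K,\eta)$, every policy $u$, every profile $\ba$, and all functions $\ell_k(R_k)\in[1/K,2K]$, $0\le k<n$. On the limit channel there are an index $I(L_0)$, virtual records $\tilde R_k(r_k)$, a policy $\bar u_k(c_k)$ and variables $\lambda_k(c_k)\in[1/K,2K]$ such that:

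(a) $I$ is uniform on $\{1,\dots,N\}$. Given $I=i$, the triple $(X,\theta,(\tilde R_k)_k)$ is the channel of follower $i$. The signals $(B_k,L_k)$ are ancillary for $(I,\tilde R_k)$.

(b) Let $\bar\alpha$ be the strategy $\alpha^I$ applied to the virtual records. Let $\bar e$ be the environment of the plan $(\bar u,\bar\alpha,0)$, and $\tilde e:=e^N(\tilde R_n)$. Then
\[
\E^{\bar\alpha}[\dist(\bar e,\tilde e)]\le C\eta,\qquad\E^{\bar\alpha}|\lambda_k-\ell_k(\tilde R_k)|\le CK\eta .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a finite summary.} Take the partitions of Lemma~\ref{lem:cells}, let $w_0$ be constant, and divide $[1/K,2K]$ into intervals of length at most $\eta$. The drifts are bounded, so the measures $\E[\mu^N]$ are tight over all $N$ and $\ba$. Hence so are the laws of $\mu^N$; see \cite[Proposition 2.2]{Sznitman}. We can therefore fix a finite Borel partition of $\mathcal P(\mathcal C)$ in which all cells but one have diameter at most $\eta$, and $\mu^N$ lies in the remaining cell with probability at most $\eta$. Define backwards
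\[
\Sigma_n:=(w_n,[\mu^N]),\qquad\Pi_k:=\PP(\Sigma_{k+1}\in\cdot\mid R_k),\qquad\Sigma_k:=(w_k,[u_k],[\ell_k],[\Pi_k]).
\]
Here the simplex containing $\Pi_k$ is divided into finitely many cells of total variation diameter at most $\eta$. Each $\Sigma_k$ is a function of $R_k$ with at most $S$ values, where $S$ depends on $K$ and $\eta$ but not on $N$ or the strategies.

Let $p_k(\sigma):=\PP(\Sigma_{k+1}\in\cdot\mid\Sigma_k=\sigma)$. It is an average of values of $\Pi_k$ in one cell, so
\begin{equation}\label{eq:pred}
\|\Pi_k-p_k(\Sigma_k)\|_{\TV}\le\eta .
\end{equation}

\emph{Step 2: one follower has little influence on the summary.} Up to time $s_{k+1}$, the density of $\PP$ is a product whose $i$-th factor is a function of $(R_k,\theta_i,X^i_{[0,s_{k+1}]})$. Hence, given $R_k$, the paths $X^i_{[0,s_{k+1}]}$ are independent. Put
\[
\Pi_k^i:=\PP(\Sigma_{k+1}\in\cdot\mid R_k,X^i_{[0,s_{k+1}]}).
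\]
For each $\sigma$, the variables $\Pi^i_k(\sigma)-\Pi_k(\sigma)$, $1\le i\le N$, are projections of $\ind_{\{\Sigma_{k+1}=\sigma\}}$ on mutually orthogonal subspaces. Their second moments sum to at most one, and therefore
\begin{equation}\label{eq:infl}
\frac1N\sum_i\E\|\Pi^i_k-\Pi_k\|_{\TV}\le\frac S{\sqrt N}.
\end{equation}
Let $\Gamma_k^i$ be the conditional law of $R_{k+1}$ given $(R_k,X^i_{[0,s_{k+1}]})$. By the form of the $i$-th factor, it is the same under $\PP$ and $\Q^i$. Its image under $\Sigma_{k+1}$ is $\Pi^i_k$.

\emph{Step 3: the coupling.} On the limit channel, draw $\bar\Sigma_0$ with the law of $\Sigma_0$ from $U_0$. Given $\bar\Sigma_k$, let the first coordinate of $\bar\Sigma_{k+1}$ be the cell of the next increment of $W_0$. Draw the other coordinates from $U_{k+1}$ so that $\bar\Sigma_{k+1}$ has law $p_k(\bar\Sigma_k)$. This is possible because the first marginal of $p_k(\sigma)$ is the law of $w_{k+1}$. Let $\bar u_k$ and $\lambda_k$ be fixed representatives of the cells recorded in $\bar\Sigma_k$.

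From $L_0$, draw an independent uniform index $I$, and draw $\tilde R_0$ from the law of $R_0$ given $\Sigma_0=\bar\Sigma_0$. Write $\tilde\Sigma_k:=\Sigma_k(\tilde R_k)$. At date $k+1$, evaluate $\Gamma_k^I$ and $\Pi^I_k$ at $(\tilde R_k,X_{[0,s_{k+1}]})$, and use $L_{k+1}$ for two draws. First, take the standard maximal coupling of $\Pi^I_k$ and $p_k(\bar\Sigma_k)$, and draw its first coordinate given that the second is $\bar\Sigma_{k+1}$. Next, draw $\tilde R_{k+1}$ from $\Gamma^I_k$, conditioned on $\Sigma_{k+1}$ being the value just drawn.

Given $(r_k,X)$, the variable $\bar\Sigma_{k+1}$ has $\Q$-law $p_k(\bar\Sigma_k)$, so $\tilde R_{k+1}$ has law $\Gamma^I_k$. This proves (a). In particular, $(I,X,\tilde R_n)$ under $\PP^{\bar\alpha}$ has the law of $(I,X^I,R_n)$ under $\PP$, with $I$ independent of $R_n$.

The density of $\PP^{\bar\alpha}$ up to time $s_{k+1}$ does not involve $(B_{k+1},L_{k+1})$. By \eqref{eq:pred} and \eqref{eq:infl}, the first mismatch between $\tilde\Sigma$ and $\bar\Sigma$ thus occurs at date $k+1$ with probability at most $\eta+S/\sqrt N$. For $N\ge(S/\eta)^2$, the whole sequences satisfy
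\begin{equation}\label{eq:match}
\PP^{\bar\alpha}(\tilde\Sigma\ne\bar\Sigma)\le2n\eta .
\end{equation}

\emph{Step 4: the environments.} The estimate on $\lambda_k$ follows from \eqref{eq:match}. The estimate on the components $(x_0,u)$ follows from \eqref{eq:match} and Lemma~\ref{lem:cells}, applied to both the real and the virtual leader.

The common signals enter $\bar\alpha$ only through $\bar\Sigma$. So the measure in $\bar e$ is $\bar z(\bar\Sigma)$, where $\bar z(\sigma):=\PP^{\bar\alpha}(X\in\cdot\mid\bar\Sigma=\sigma)$. On the other hand,
\[
\tilde z(\sigma):=\PP^{\bar\alpha}(X\in\cdot\mid\tilde\Sigma=\sigma)=\E[\mu^N\mid\Sigma=\sigma],
\]
with an arbitrary definition for null values of $\sigma$. Since $\Sigma$ records $[\mu^N]$, convexity of $\bd$ gives $\E^{\bar\alpha}\bd(\tilde z(\tilde\Sigma),\mu^N(\tilde R_n))\le C\eta$. By \eqref{eq:match}, the laws of $(X,\bar\Sigma)$ and $(X,\tilde\Sigma)$ are within $2n\eta$ in total variation. Hence $\E^{\bar\alpha}\|\bar z(\bar\Sigma)-\tilde z(\bar\Sigma)\|_{\TV}\le4n\eta$. One more use of \eqref{eq:match} completes the proof of (b).
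\end{proof}

\begin{proposition}\label{prop:lower}
Let $0<\varepsilon<\varepsilon'$, $\rho\ge1$ and $\eta_0>0$. For all large $N$, every $\varepsilon$-equilibrium with $\E[\xi]\le\rho$ yields an $\varepsilon'$-plan of cost at most $\mathcal J^{0,N}+\eta_0$. If $q>2$ is fixed and also $\|\xi\|_{q/2}\le\gamma_N$, then for all large $N$ the plan can be chosen with $m=0$.
\end{proposition}

\begin{proof}
Apply Lemmas~\ref{lem:split} and \ref{lem:embed}, and write $\tilde\xi_k:=\xi_k(\tilde R_n)$ and $\tilde\ell_k:=\ell_k(\tilde R_k)$. By (a) and Lemma~\ref{lem:anc}, a deviation on the limit channel is, given $I=i$, a deviation on the channel of follower $i$. Here we use the same simulated signals for all its components. By (b) and Lemma~\ref{lem:density}(i),
\begin{equation}\label{eq:env}
\sup_\beta|J_{\bar e}(\beta)-J_{\tilde e}(\beta)|\le C\sqrt\eta .
\end{equation}
So $(\bar\alpha,\tilde\xi)$ is $(\varepsilon+C\sqrt{\rho/K}+C\sqrt\eta)$-compatible for $\bar e$.

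In the representation of Lemma~\ref{lem:anc}, $r_k$ is a function of $(I,\tilde R_k)$ and of uniform variables that $\bar\alpha$ does not use. Hence $\E^{\bar\alpha}[\tilde\xi_k\mid r_k]=\tilde\ell_k$. Put $m_k:=\tilde\xi_k\lambda_k/\tilde\ell_k$. Then Condition~\ref{cond} holds, and
\[
\tilde\xi_k\le2K^2m_k,\qquad\E^{\bar\alpha}|m_k-\tilde\xi_k|=\E^{\bar\alpha}|\lambda_k-\tilde\ell_k|\le CK\eta .
\]
The plan $(\bar u,\bar\alpha,m)$ costs at most $\mathcal J^{0,N}+C(1/K+K\eta)$. We choose $K$ large and then $\eta$ small, and Lemma~\ref{lem:stable} shows that it is an $\varepsilon'$-plan.

Now let $\|\xi\|_{q/2}\le\gamma_N$. Take any strategies $\beta^1,\dots,\beta^N$. Let $\hat\beta^i$ follow $\beta^i$ until its density relative to $\alpha^i$ reaches a level $M>1$, and $\alpha^i$ afterwards. The level is reached with $\PP$-probability at most $1/M$, so $|J^i(\hat\beta^i)-J^i(\beta^i)|\le C/\sqrt M$ by \eqref{eq:local}. The stopped densities $D^i\le M$ are orthogonal continuous $\PP$-martingales. Thus $\frac1N\sum_i(D^i-1)$ has quadratic variation at most $CM^2/N$, and its terminal value $Z\le M$ satisfies $\PP(Z>\eta)\le e^{-cN\eta^2/M^2}$ for some $c>0$. Averaging the equilibrium inequalities for the $\hat\beta^i$ and using H\"older's inequality,
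\begin{align*}
\frac1N\sum_i\big(J^i(\alpha^i)-J^i(\beta^i)\big)&\le\varepsilon+\frac C{\sqrt M}+\E[\xi Z]\\
&\le\varepsilon+\frac C{\sqrt M}+\rho\eta+M\gamma_Ne^{-c(1-2/q)N\eta^2/M^2}.
\end{align*}
The last term tends to zero as $N\to\infty$. Apply Lemma~\ref{lem:embed} with $K=1$ and $\ell_k=1$. By Lemma~\ref{lem:anc} and \eqref{eq:env}, the plan $(\bar u,\bar\alpha,0)$ has the required properties when $M$ is large, $\eta$ is small and $N$ is large.
\end{proof}

\subsection{From plans to equilibria}

\begin{proposition}\label{prop:upper}
Let $(u,\alpha,m)$ be an $\varepsilon$-plan, $\varepsilon'>\varepsilon$ and $\eta_0>0$. For all large $N$ there is an $\varepsilon'$-equilibrium whose cost $\mathcal J^{0,N}$ exceeds that of the plan by at most $\eta_0$. If $m=0$, it has $\xi=0$.
\end{proposition}

\begin{proof}
\emph{Step 1: the construction.} Fix $p\in(0,1/n)$. By splitting the public lotteries, we publish at each date $l$ the following independent objects: the common signal $B_l$, a lottery $L^j_l$ for each follower $j$, and, for $l\ge1$, a personal copy $B^j_l$ with the law of $B_l$. We also publish coins that define an independent audit index $\tau\in\{0,\dots,n-1,\infty\}$. Each finite value $k$ has probability $p$, and at date $l$ the coins reveal only whether $\tau=l-1$.

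Follower $j$ plays $\alpha$ with the \emph{working signals} $(B_l,L^j_l)$ for $l\le\tau$ and $(B^j_l,L^j_l)$ for $l>\tau$. She ignores the other paths. Let $r^j_l$ be her resulting personal record. The leader plays $u_k(c_k)$ and commits to
\begin{equation}\label{eq:product}
\xi:=\frac1p\sum_{k=0}^{n-1}\ind_{\{\tau=k\}}\lambda_k(c_k)\prod_{j=1}^NZ^j_k,\qquad Z_k^j:=\frac{m_k(r^j_n)}{\lambda_k(c_k)} .
\end{equation}
Where $\lambda_k=0$ we have $m_k=0$ a.s., and we put $Z^j_k:=1$.

Given $\tau=k$ and $c_k$, the records $r^j_n$ are independent with law $\PP^\alpha(r_n\in\cdot\mid c_k)$. Condition~\ref{cond} says that $Z^j_k$ has conditional mean one given $r^j_k$. Hence $\xi$ has mean $\sum_k\E[\lambda_k]$. Given $\tau=\infty$ and $c_n$, the paths $X^j$ are independent with law $z$, so $\bd(\mu^N,z)\to0$ in mean on that event. Thus $\mathcal J^{0,N}$ is within $Cp+o(1)$ of the cost of the plan. Likewise, with $e$ the environment of the plan,
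\begin{equation}\label{eq:onpath}
\mathcal J^{i,N}\le J_e(\alpha)+\sum_k\E^\alpha[m_k]+Cp+o(1).
\end{equation}

\emph{Step 2: deviations.} Let follower $i$ use an arbitrary strategy $\hat\beta$. Define the probabilities
\[
\Q_\infty:=\Q^i(\,\cdot\mid\tau=\infty),\qquad\Q_k:=\Big(\prod_{j\ne i}Z^j_k\Big)\,\Q^i(\,\cdot\mid\tau=k).
\]
The product has conditional mean one given $(X^i,R_k)$. Therefore
\begin{equation}\label{eq:same}
(X^i,R_k)\text{ has the same law under }\Q_k\text{ and }\Q_\infty .
\end{equation}
Neither the product nor the other strategies involve $\theta_i$, $X^i$, $L^i_l$ or $B^i_l$. It follows that, under each of these $n+1$ probabilities, the working signals of follower $i$ form the limit channel and the records are ancillary for them. Indeed, her working signal at date $l$ has its nominal law given $(X^i,R_{l-1})$. Under $\Q_\infty$ this is clear. Under $\Q_k$ it follows from \eqref{eq:same} if $l\le k$, and from the independence of $(B^i_l,L^i_l)$ if $l>k$.

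Lemma~\ref{lem:anc} turns $\hat\beta$ into strategies on the limit channel: $\beta$ from $\Q_\infty$, and $\beta_k$ from $\Q_k$. By \eqref{eq:same}, we can use the same maps $G_0,\dots,G_k$ for $\beta$ and $\beta_k$. Then $\beta_k=\beta$ before $s_{k+1}+\Delta$, so we have a deviation. By \eqref{eq:product}, the expected sanction under $\hat\beta$ is exactly $\sum_k\E^{\beta_k}[m_k]$.

The joint law of $\tau$, $c_n$ and the other paths does not depend on $\hat\beta$. So her ordinary cost is at least $J_e(\beta)-Cp-o(1)$, uniformly in $\hat\beta$. By \eqref{eq:IC} and \eqref{eq:onpath}, she gains at most $\varepsilon+Cp+o(1)$. We take $p$ small and then $N$ large.
\end{proof}

\subsection{The limit of the leader's value}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, for all but countably many $\varepsilon>0$,
\[
\lim_{N\to\infty}V^N_2(\varepsilon)=V^\sharp(\varepsilon),\qquad\lim_{N\to\infty}V^N_q(\varepsilon)=V(\varepsilon)\quad(q>2).
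\]
Moreover,
\[
\lim_{\varepsilon\downarrow0}\liminf_{N\to\infty}V^N_q(\varepsilon)=\lim_{\varepsilon\downarrow0}\limsup_{N\to\infty}V^N_q(\varepsilon)=
\begin{cases}V^\sharp,&q=2,\\ V,&q>2.\end{cases}
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:exist} and Proposition~\ref{prop:upper}, $V^N_q(\varepsilon)\le\|F_0\|_\infty$ for large $N$. So we may restrict to equilibria with $\kappa\E^{\ba}[\xi]\le2\|F_0\|_\infty+1$. For $0<\varepsilon_1<\varepsilon<\varepsilon_2$, Propositions~\ref{prop:lower} and \ref{prop:upper} give
\[
V^\sharp(\varepsilon_2)\le\liminf_NV_2^N(\varepsilon)\le\limsup_NV^N_2(\varepsilon)\le V^\sharp(\varepsilon_1),
\]
and the same inequalities for $V^N_q$ and $V$ when $q>2$. Both claims follow, since a monotone function has at most countably many discontinuities.
\end{proof}

\begin{remark}
The sanction \eqref{eq:product} has bounded mean, but its higher moments are in general exponentially large in $N$. The case $q>2$ shows that this cannot be avoided by a leader who wants to do strictly better than $V$ in the limit.
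\end{remark}

\section{Effect of the Delays on the Limit}\label{sec:delay}

\subsection{$\Delta\equiv b$}

\begin{theorem}\label{thm:common}
Under Assumption~\ref{ass}, suppose that $\pi=\delta_b$ and $h\le1$. Then
\[
V(Ch^{1/3})\le V^\sharp\le V,
\]
where $C$ depends only on $A$, $T$, $\kappa$, $\|F_0\|_\infty$ and $\|F_1\|_\infty$.
\end{theorem}

\begin{proof}
Take an $\varepsilon$-plan. As before, we may assume that $\rho:=\sum_k\E[\lambda_k]\le(2\|F_0\|_\infty+1)/\kappa$. We bound the regret of $\alpha$ in the absence of fines.

Let $\alpha^\zeta$ be the strategy $\alpha$ with $\zeta$ frozen, and let $\Lambda^\zeta$ be its density process relative to $\Q$. Define
\[
\hat\alpha_t:=\frac{\int_0^1\Lambda^\zeta_t\alpha^\zeta_t\,\md\zeta}{\int_0^1\Lambda_t^\zeta\,\md\zeta}\in A .
\]
By the stochastic Fubini theorem, $\hat\alpha$ has density process $\int_0^1\Lambda^\zeta\md\zeta$. So $r_n$ has the same law under $\hat\alpha$ and $\alpha$.

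Let $\beta$ be a strategy that does not use $\zeta$; such strategies suffice to compute $\inf J_e$. Let $D$ be its density process relative to $\hat\alpha$. Let $\sigma$ be the first time $t$ such that $D_t-D_s\ge h^{1/3}$ for some $s\in[(t-h)^+,t]$. By the Burkholder--Davis--Gundy inequality and Lemma~\ref{lem:density}(i), the oscillation of $D$ on an interval of length $2h$ has twelfth moment at most $Ch^6$. A union bound over the intervals $[jh,(j+2)h]\cap[0,T]$ gives $\PP^{\hat\alpha}(\sigma<T)\le Ch^{-1}h^6h^{-4}=Ch$.

Let $\beta'$ follow $\beta$ until $\sigma$ and $\hat\alpha$ afterwards. Then $|J_e(\beta')-J_e(\beta)|\le C\sqrt h$ by \eqref{eq:local}. Let $\beta'_k$ follow $\beta'$ until $s_{k+1}+b$ and $\hat\alpha$ afterwards. Its density relative to $\hat\alpha$ is at most $D_{s_k\wedge\sigma}+h^{1/3}$. Because the delay is deterministic, $D_{s_k\wedge\sigma}$ is a function of $r_k$. Condition~\ref{cond} gives
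\[
\E^{\beta'_k}[m_k]\le\E^{\hat\alpha}[D_{s_k\wedge\sigma}\lambda_k]+h^{1/3}\E[\lambda_k]=(1+h^{1/3})\E[\lambda_k],
\]
since no strategy changes the law of $c_k$. Now \eqref{eq:IC} yields $J_e(\alpha)\le J_e(\beta)+\varepsilon+C\sqrt h+\rho h^{1/3}$. Dropping the fines does not increase the leader's cost. Hence $V(\varepsilon+Ch^{1/3})\le V^\sharp(\varepsilon)\le V^\sharp$, and we take $\varepsilon=h^{1/3}$.
\end{proof}

\subsection{Hidden $\Delta$}

We now consider a principal who can fine each follower separately on the basis of her personal record at date $k$. An \emph{individual $\varepsilon$-contract at date $k$} consists of a policy $u$ and a strategy $\alpha$ on the limit channel, a bounded function $\lambda(c_k)$, and a function $\varphi(r_k)$ with $0\le\varphi\le\lambda$. With $e$ the environment of $(u,\alpha,0)$, we require
\begin{equation}\label{eq:PA}
J_e(\alpha)+\E^\alpha[\varphi]\le J_e(\beta)+\E^\beta[\varphi]+\varepsilon\qquad\text{for every strategy }\beta .
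\end{equation}
Let $V^{\rm ind}_k(\varepsilon)$ be the infimum of $\E[F_0(e)]+\kappa\E[\lambda]$ over these contracts, and $V^{\rm ind}_k:=\lim_{\varepsilon\downarrow0}V_k^{\rm ind}(\varepsilon)$. No condition is imposed on the conditional means of $\varphi$.

\begin{theorem}\label{thm:hidden}
Under Assumption~\ref{ass}, suppose that $\pi(\{b\})=0$. Then $V^\sharp\le V_k^{\rm ind}$ for every $k$ with $s_{k+1}+b\le T$.
\end{theorem}

\begin{proof}
Fix an individual $\varepsilon$-contract and $\eta\in(0,1)$. We construct an $(\varepsilon+C\eta)$-plan of cost at most $\E[F_0(e)]+\kappa\E[\lambda]+C\eta$, where $C$ may depend on $\|\lambda\|_\infty$. To meet Condition~\ref{cond}, the shortfall $\psi:=\lambda-\varphi\ge0$ will be charged almost entirely to the slowest followers.

\emph{Step 1: a test of reaction time.} Choose $b_2\in(0,b)$ with $0<\pi_S:=\pi([b_2,b])\le\eta$. Then choose $b_1\in(0,b_2)$ with $b_2-b_1\le\eta^2$ and $\pi_M:=\pi((b_1,b_2))\le\eta\pi_S$. The fast, middle and slow followers are
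\[
\mathsf F:=\{\Delta\le b_1\},\qquad\mathsf M:=\{b_1<\Delta<b_2\},\qquad\mathsf S:=\{\Delta\ge b_2\}.
\]
Divide $\mathcal I:=[s_{k+1}+b_1,s_{k+1}+b_2)$ into $l$ intervals $\mathcal I_j$ of equal length $t_l$. Split $L_{k+1}$ into independent fair signs $\omega_1,\dots,\omega_l$ and a uniform variable, which $\alpha$ uses in place of $L_{k+1}$. Fix distinct $a_+,a_-\in A$, let $X(\mathcal I_j)$ be the increment of $X$ over $\mathcal I_j$, and put
\[
g:=\prod_{j=1}^l\Big(1+\omega_j\operatorname{sgn}\Big[(a_+-a_-)\cdot\Big(X(\mathcal I_j)-t_l\frac{a_++a_-}2\Big)\Big]\Big)\ge0 .
\]
If a follower does not use the signs before the end of $\mathcal I$, then $g$ has mean one given $(r_k,\theta)$. On $\mathsf S$ this holds for every strategy, since the signs arrive too late. On $\mathsf F$ they arrive by the start of $\mathcal I$. By playing $a_{-\omega_j}$ on $\mathcal I_j$, a fast follower reduces the conditional mean to
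\[
\varpi:=\Big(2\Phi\big(-\tfrac12|a_+-a_-|\sqrt{t_l}\big)\Big)^l,
\]
where $\Phi$ is the standard normal distribution function. Since $t_l=(b_2-b_1)/l$, we have $\varpi\to0$ as $l\to\infty$. Fix $l$ with $\varpi\le\eta\pi_S$.

\emph{Step 2: the plan.} For a strategy $\gamma$ to be chosen, define $\alpha'$ as follows. On $\mathsf F$ it equals $a_{-\omega_j}$ on $\mathcal I_j$ and $\alpha$ outside $\mathcal I$. On $\mathsf M$ it equals $\alpha$, and on $\mathsf S$ it equals $\gamma$.

Let $p_F$, $p_M$ and $p^\gamma$ be the densities of $\PP^\alpha(r_k\in\cdot\,,\mathsf F)$, $\PP^\alpha(r_k\in\cdot\,,\mathsf M)$ and $\PP^\gamma(r_k\in\cdot\,,\mathsf S)$ with respect to the $\Q$-law of $r_k$. Put $G:=\varpi p_F+p_M$. By Lemma~\ref{lem:density}(i) and Jensen's inequality, the norms in $\mathcal L^3(\Q)$ satisfy, uniformly in $\gamma$,
\begin{equation}\label{eq:norms}
\|p_F\|_3+\|p^\gamma\|_3\le C,\qquad\|G\|_3\le C\eta\pi_S,\qquad\|1/p^\gamma\|_3\le C/\pi_S .
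\end{equation}
Bayes' formula gives $\E^{\alpha'}[g\mid r_k]=1/H$, where
\[
H:=\frac{p_F+p_M+p^\gamma}{G+p^\gamma}=1+\frac{(1-\varpi)p_F}{G+p^\gamma}.
\]
Set $m_k:=\varphi+\psi Hg$, and let all other fines be zero. Then $\E^{\alpha'}[m_k\mid r_k]=\lambda$, so $(u,\alpha',m)$ is a plan.

\emph{Step 3: the slow followers.} By \eqref{eq:norms}, the functional
\[
\Psi(\gamma):=\E^{\Q}\big[\psi(1-\varpi)p_F\log(G+p^\gamma)\big]
\]
is bounded. Choose $\gamma$ with $\Psi(\gamma)\le\inf\Psi+\eta$. For every strategy $\beta$, concavity of the logarithm gives
\[
-\eta\le\Psi(\beta)-\Psi(\gamma)\le\E^{\Q}\big[\psi(H-1)(p^\beta-p^\gamma)\big].
\]
By Step 1,
\[
\E^\beta[m_k\ind_{\mathsf S}]=\E^{\Q}[(\varphi+\psi H)p^\beta]=\pi_S\E[\lambda]+\E^{\Q}[\psi(H-1)p^\beta].
\]
Hence
\begin{equation}\label{eq:slow}
\E^{\alpha'}[m_k\ind_{\mathsf S}]\le\E^\beta[m_k\ind_{\mathsf S}]+\eta\qquad\text{for every strategy }\beta .
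\end{equation}

\emph{Step 4: the other followers.} By \eqref{eq:norms} and H\"older's inequality,
\begin{equation}\label{eq:fast1}
\E^{\alpha'}[m_k\ind_{\mathsf S^c}]=\E^\alpha[\varphi\ind_{\mathsf S^c}]+\E^{\Q}[\psi HG]\le\E^\alpha[\varphi]+C\eta .
\end{equation}
For any deviation, $\beta_k=\beta$ on $[0,s_k]$. Since $m_k\ge\varphi$,
\begin{equation}\label{eq:fast2}
\E^{\beta_k}[m_k\ind_{\mathsf S^c}]\ge\E^\beta[\varphi\ind_{\mathsf S^c}]\ge\E^\beta[\varphi]-C\eta .
\end{equation}

Finally, $\alpha'$ differs from $\alpha$ only on $\mathsf S$, which has probability at most $\eta$, and during $\mathcal I$, which has length at most $\eta^2$. Lemma~\ref{lem:density}(ii)--(iii) gives $\|\PP^{\alpha'}-\PP^\alpha\|_{\TV}\le C\eta$. So the environment $e'$ of the new plan satisfies $\E[\dist(e,e')]\le C\eta$, and
\[
|J_{e'}(\alpha')-J_e(\alpha)|+\sup_\beta|J_{e'}(\beta)-J_e(\beta)|+\E|F_0(e')-F_0(e)|\le C\eta .
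\]
Combining this with \eqref{eq:PA}, \eqref{eq:fast1}, \eqref{eq:fast2}, and \eqref{eq:slow} applied to $\beta_k$, we obtain \eqref{eq:IC} with tolerance $\varepsilon+C\eta$, and the bound on the cost. Letting $\eta\to0$ gives $V^\sharp(2\varepsilon)\le V^{\rm ind}_k(\varepsilon)$.
\end{proof}

\begin{remark}
In the other direction, taking $\beta_k=\beta$ in \eqref{eq:IC} shows that the total fine $\sum_km_k$ of an $\varepsilon$-plan is an individual contract written on $r_n$, whose mean is $\sum_k\E[\lambda_k]$. Under the hypotheses of Theorem~\ref{thm:hidden}, the limit $V^\sharp$ therefore lies between two principal--agent values. One prices a contract on $r_n$ by its mean, and the other prices a contract on $r_k$ by its upper bound.
\end{remark}

\subsection{An example with a gap of order one}

Let $d=T=1$, $A=[-1,1]$ and $\nu=\delta_0$. Take
\begin{equation}\label{eq:example}
f_1=\tfrac12a^2,\qquad h_1=f_0=0,\qquad h_0(x_0,z)=-\int\tanh(x)\,z(\md x).
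\end{equation}
The leader wants the followers to move to the right, and they prefer to make no effort.

\begin{theorem}\label{thm:example}
There are absolute constants $c,\kappa_0>0$ such that the following holds in the model \eqref{eq:example}, for every $\kappa\in(0,\kappa_0]$ and all dates and delay laws with $h\le1/4$. The mean field Stackelberg value is $V=0$, and:

(i) if $\pi=\delta_b$, then $-Ch^{1/6}\le V^\sharp\le0$, where $C$ depends only on $\kappa$;

(ii) if $\pi(\{b\})=0$, then $V^\sharp\le-c$.
\end{theorem}

\begin{proof}
An $\varepsilon$-plan without fines has $\frac12\E^\alpha\int_0^1\alpha^2\md t\le\varepsilon$. Since $\tanh$ is odd and $1$-Lipschitz, $|\E^\alpha[\tanh X_1]|\le\sqrt{2\varepsilon}$. The strategy $\alpha=0$ is always available, so $-\sqrt{2\varepsilon}\le V(\varepsilon)\le0$. This gives $V=0$, and (i) follows from Theorem~\ref{thm:common}.

For (ii), let $s=s_k$ be the first date that is at least $1/2$. Then $s_{k+1}+b\le\frac12+2h\le1$. Put
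\[
\chi(x):=2+\tanh x,\qquad\varphi:=\log\frac3{\chi(X_s)},\qquad\lambda:=\log3 .
\]
With $P_t$ the Brownian semigroup, let $\alpha_t:=\partial_x\log(P_{s-t}\chi)(X_t)$ for $t<s$, and $\alpha_t:=0$ afterwards. Since $|\chi'|\le1\le\chi$, this is a strategy, and $\PP^\alpha$ has density $\chi(X_s)/2$. For every strategy $\beta$,
\[
\tfrac12\E^\beta\int_0^1\beta^2\md t+\E^\beta[\varphi]=\E^\beta\Big[\log\frac{\md\PP^\beta}{\md\PP^\alpha}\Big]+\log\frac32 .
\]
The right side is smallest at $\beta=\alpha$, so \eqref{eq:PA} holds with $\varepsilon=0$. Theorem~\ref{thm:hidden} gives
\[
V^\sharp\le-\tfrac12\E^{\Q}[\tanh X_s\tanh X_1]+\kappa\log3 .
\]
The expectation is positive, because $P_{1-s}\tanh$ is odd and strictly increasing. It is also continuous in $s$. Let $4c$ be its minimum over $s\in[1/2,1]$, and take $\kappa_0:=c/\log3$.
\end{proof}

For instance, let the dates become dense and let $b\downarrow0$. By Theorem~\ref{thm:main}, the limiting value of the $N$-player game at $q=2$ tends to $0$ if every delay equals $b$. It stays below $-c$ if the delays are uniform on $[0,b]$.

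\section{Conclusion and Future Works}\label{sec:concl}

For a leader who observes her followers at finitely many dates and holds an integrable collective sanction, we have identified the limit of the optimistic Stackelberg value as the value of Problem~\ref{pb:sharp}. The mean field Stackelberg game is the limit under a subexponential bound on a higher moment. Without that bound, arbitrarily short hidden delays can separate the two values by a fixed amount.

These results do not conflict with \cite{BHWY}, and they do not settle the question raised there about rates at $q=2$ for a leader who does not observe the followers. Our proof gives no rate in $N$. It also leaves open continuous publication, followers who control their diffusion coefficients, exact in place of approximate equilibria, and the exact value of $V^\sharp$ as hidden delays shrink to zero.

\appendix

\section{Proof of Lemmas in Section~\ref{sec:form}}\label{app:A}

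\subsection{Proof of Lemma~\ref{lem:density}}

We have $D=\mathcal E(Z)$, where $Z=\int(\beta-\alpha)\cdot(\md X-\alpha\,\md t)$ is a $\PP^\alpha$-martingale with $\langle Z\rangle_T\le C$. The identity
\begin{equation}\label{eq:power}
D^p=\mathcal E(pZ)\exp\big(\tfrac12p(p-1)\langle Z\rangle\big),
\end{equation}
Doob's inequality and the Cauchy--Schwarz inequality give (i). The same argument applies with $\alpha$ replaced by $0$. A continuous martingale started at $0$ vanishes where its quadratic variation does, which gives (ii). The relative entropy of $\PP^\alpha$ with respect to $\PP^\beta$ is $\frac12\E^\alpha\langle Z\rangle_T$, so (iii) follows from Pinsker's inequality.\qed

\subsection{Proof of Lemma~\ref{lem:anc}}

By the definition of a channel, the conditional law of $o_k$ given $(X,y_{\le k},o_{<k})$ depends on $X$ only through $X_{[0,s_k]}$, and not at all if $k=0$. A probability kernel into a standard Borel space can be realized as a Borel function of its argument and a uniform variable. Let $G_k$ realize this kernel.

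Suppose that $(X,y_{<k},o'_{<k})$ has the law of $(X,y_{<k},o_{<k})$. Given either triple, $y_k$ has its conditional law given $(X,y_{<k})$. For the first triple this holds by independence of the $\zeta_j$, and for the second by ancillarity. The choice of $G_k$ then extends the equality of laws to date $k$.

The signal $o'_k$ can be computed when $y_k$ arrives, and the variables $\zeta_j$ can be split off from $\zeta$. So the substitution produces a strategy. It preserves the joint $\Q$-law of $\Delta$, $X$, $y$ and the control, and hence their joint law with the stochastic exponential. The controlled laws therefore agree.\qed

\section{Proof of Lemmas in Section~\ref{sec:est}}\label{app:B}

\subsection{Proof of Lemma~\ref{lem:cells}}

On $[s_k,s_{k+1}]$, consider \eqref{eq:x0} with a deterministic initial point and a constant action. By the standard moment estimates and Kolmogorov's criterion, its path has a version that is continuous in these two parameters. The increment of $W_0$ is independent of $(x_0(s_k),u_k)$, so these random parameters may be substituted. By composition, $x_0=\mathcal X(W_0)(u)$ for a Borel map $\mathcal X$, with values in the separable Banach space of continuous maps from $\mathcal U^n$ to paths.

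Take refining finite partitions of the increment spaces that generate their Borel $\sigma$-algebras. Then $\mathcal X(W_0)$ is a limit in probability of functions $\hat{\mathcal X}(w_1,\dots,w_n)$. Fix one with $\E[1\wedge\|\mathcal X-\hat{\mathcal X}\|]\le\eta/2$. It takes finitely many values, each uniformly continuous on $\mathcal U^n$. It remains to divide $\mathcal U$ into small enough cells, let $\hat u$ consist of representatives of the cells, and put $\hat x_0:=\hat{\mathcal X}(w)(\hat u)$.\qed

\subsection{Proof of Lemma~\ref{lem:exist}}

Fix a constant policy $u$ and $\eta>0$, and take $w=(w_1,\dots,w_n)$ and $\hat x_0$ from Lemma~\ref{lem:cells}. Let $\mathcal K$ be the closed convex hull of the laws of Brownian motions with initial law $\nu$ and adapted drift in $A$. It is compact. So is the set $\mathcal Z$ of maps from the values of $w$ to $\mathcal K$, with the maximum distance. For $Z\in\mathcal Z$, let $J_Z$ be the follower's cost in the environment $(\hat x_0,u,Z(w))$. It is Lipschitz in $Z$, uniformly in the strategy.

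Take a finite $\eta$-net $(Z_j)$ of $\mathcal Z$, and a continuous partition of unity $(\phi_j)$ subordinate to the balls of radius $2\eta$ around its points. The signals are ancillary for $(w_k)$. By Lemma~\ref{lem:anc}, $J_{Z_j}$ has an $\eta$-minimizer $\alpha_j$ that uses the signals only through $(w_k)$. Put $Z'_j:=\PP^{\alpha_j}(X\in\cdot\mid w)\in\mathcal Z$.

By Brouwer's theorem, there are probability weights $(t_j)$ with $t_j=\phi_j(Z)$, where $Z:=\sum_jt_jZ_j'$. Let $\alpha$ use $\zeta$ to play $\alpha_j$ with probability $t_j$. Then $\PP^\alpha(X\in\cdot\mid c_n)=Z(w)$, and $\alpha$ is a $C\eta$-minimizer of $J_Z$. Replacing $\hat x_0$ by $x_0$ changes every cost by at most $C\eta$. Thus $(u,\alpha,0)$ is a $C\eta$-plan.\qed

\subsection{Proof of Lemma~\ref{lem:stable}}

Assume that $\eta\le1$, and take a deviation. We may suppose that
\[
\sum_k\E^{\beta_k}[m_k']\le\rho_1:=\rho+1+2\|F_1\|_\infty,
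\]
since otherwise \eqref{eq:IC} holds trivially for $m'$. For $t\in(0,1)$, put $\beta^t:=t\beta+(1-t)\alpha$ and $\beta_k^t:=t\beta_k+(1-t)\alpha$. This is again a deviation. By Lemma~\ref{lem:density}(iii) and Assumption~\ref{ass}, $|J_e(\beta^t)-J_e(\beta)|\le C(1-t)$.

Let $D_k:=\md\PP^{\beta_k}/\md\PP^\alpha$. By \eqref{eq:power}, the density of $\beta^t_k$ relative to $\alpha$ is at most $e^{C(1-t)}(D_k)^t$. Put $d_k:=(m_k-m_k')^+\le Mm'_k$. The bound $x^t\le tx+1-t$ and H\"older's inequality give
\begin{align*}
\E^\alpha[(D_k)^tm_k']&\le\E^{\beta_k}[m_k']+(1-t)\E^\alpha[m_k'],\\
\E^\alpha[(D_k)^td_k]&\le\big(\E^{\beta_k}[d_k]\big)^t\big(\E^\alpha[d_k]\big)^{1-t}\le M\rho_1\eta^{1-t}.
\end{align*}
We apply \eqref{eq:IC} for $m$ to the deviation $(\beta^t,(\beta^t_k)_k)$ and use $m_k\le m_k'+d_k$. This yields
\[
J_e(\alpha)+\sum_k\E^\alpha[m'_k]\le J_e(\beta)+\sum_k\E^{\beta_k}[m_k']+\varepsilon+\eta+C\rho_1(1-t)+CM\rho_1\eta^{1-t}.
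\]
It remains to choose $t$ close to $1$ and then $\eta$ small.\qed

\end{document}
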